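# Lower Bounds on the Selection of Training Data for Subsequential Transducer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Onward Subsequential Transducer Inference Algorithm (*OSTIA*) identifies any total subsequential function from a small training set, provided that the set is well chosen. Its authors left open how to make this choice. They experimented with a greedy procedure that repeatedly adds the first mistranslated string and retrains. We show that this procedure can take exponentially many rounds when strings are scanned in length-lexicographic order. For every $m\ge3$ we construct a total function over four input letters, with at most $9m$ states, for which it selects at least $2^m$ pairs. The same holds for the automaton learner *RPNI*. For *OSTIA* and total functions the bound is optimal up to the constant in the exponent, and on our examples only $O(m^2)$ errors occur if correctly translated pairs are also kept. We further show that, unless P = NP, the size of a smallest *OSTIA* training set for a given total $n$-state transducer over binary alphabets cannot be approximated within $n^{1-\varepsilon}$ in polynomial time. A factor $O(n)$ is attainable.

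## I. INTRODUCTION

When an interpretation task is modeled as a transduction, every training pair must be supplied by someone who knows the correct output, so the number of pairs matters. Oncina, García and Vidal [1] proved that *OSTIA* recovers a total subsequential function from any sample containing a *representative* one, and representative samples are small. Their experiments show how much a good choice can save. Learning to translate Roman numerals took 8800 random pairs, but only 210 selected ones.

These 210 pairs came from a greedy procedure. Its first phase scans the data in numerical order, adds the first mistranslated item, retrains, and repeats until no error remains. A second phase discards redundant pairs. The procedure is not analyzed in [1], and the choice of small training sets is left there as an open problem.

Earlier work does not settle either matter. The theory of characteristic sets [3] guarantees that polynomial training sets exist, but does not compare them with the smallest ones. Angluin (1990) [4] proved that automata cannot be learnt in polynomial time from equivalence queries alone, and Pitt (1989) [5] drew the consequences for prediction errors. That argument needs an adversary who chooses the counterexamples. It cannot be applied when the *least* counterexample is returned, since polynomial learners then exist, as shown by Ibarra and Jiang (1991) [6] and Birkendorf et al. (2000) [7]. Porat and Feldman (1991) [8] obtained a related positive result for ordered examples. These learners were designed for ordered data, and their analysis does not cover *OSTIA* or its counterpart for automata, *RPNI* [2]. For partial functions *OSTIA* need not converge at all [9], so the question is most meaningful for total ones.

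As for optimal training sets, Goldman and Kearns (1995) [10] related optimal teaching sets of explicitly listed classes to set covering, which admits a logarithmic approximation. Türker et al. (2021) [11] proved hardness results for minimizing sets of strings that separate the states of a machine. Neither work concerns the samples needed by a state-merging algorithm.

In this paper we prove two lower bounds. The first (Sections III and IV) shows that the greedy procedure can select exponentially many pairs for a total function, even with least counterexamples. To our knowledge, no superpolynomial bound was known in this setting for either algorithm. Section V shows that, for *OSTIA*, the bound has the right order in the exponent and is caused by discarding correct pairs. The second (Section VI) shows that the approximation ratio of a plain representative sample is nearly the best achievable in polynomial time, unless P = NP.

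## II. MATHEMATICAL BACKGROUND AND NOTATION

Let $X$ be an ordered alphabet of $k\ge2$ letters. The empty string is $\lambda$, and $lcp$ denotes the longest common prefix. Strings are ordered by length and then alphabetically. This order, written $<$, is the usual reading of the order of states in [1].

A *subsequential transducer* is a deterministic automaton with an output string on every edge and a state output $\sigma(q)$, which is appended when the input ends at $q$. All targets $t:X^*\to Y^*$ are total, with $t(\lambda)=\lambda$.

The *canonical transducer* $\tau(t)$ is the smallest onward transducer for $t$ [1]. We write $t_s$ for the function computed from its state $s$, and $t_u$ for that computed from the state reached by the string $u$. Different states compute different functions, and $lcp(t_s(X^*))=\lambda$ for every $s$. Let $SP(t)$ consist of the least string reaching each state, and let $K(t)=SP(t)X\cup\{\lambda\}$.

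A *sample* is a finite set $T$ of pairs $(x,t(x))$. We call $x$ an *input* and $t(x)$ its *value*. By [1, Definition 3 and Corollary 1], $OSTIA(T)=\tau(t)$ whenever $T$ is *representative*, that is:

- for every $u\in K(t)$ there are inputs $uw,uw'$ with $lcp(t_u(w),t_u(w'))=\lambda$;
- for all $u\in SP(t)$ and $v\in K(t)$ with $t_u\ne t_v$, there are inputs $uw,vw$ with $t_u(w)\ne t_v(w)$.

*OSTIA* starts from the tree of prefixes of the inputs. The *name* of a state is the least such prefix leading to it. The root is *settled*, and the other states are treated in increasing order of name. Untreated states always form trees hanging from settled ones. An edge entering an untreated state carries the $lcp$ of the outputs still owed by the pairs that traverse it.

To treat $q$, the algorithm tries the settled states $p$ in increasing order. It redirects the edge entering $q$ to $p$, keeping its output, and folds the tree of $q$ so as to restore determinism. The first successful merge is kept. If none succeeds, $q$ is settled. The transducer remains consistent with $T$ throughout.

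Edges between settled states are called *fixed*. Neither they nor the outputs already defined at settled states ever change. Output may be pushed back along any other edge, so the two failure tests in [1, Fig. 5] amount to the following rule.

**(1)** A merge succeeds iff, after folding, the output that each input collects on fixed edges (including the redirected one) is a prefix of its value, and inputs ending in the same state are left with the same remainder.

When all these edges have output $\lambda$, the rule becomes:

**(2)** A merge succeeds iff, after folding, no two inputs with different values end in the same state.

We identify a language with the function that has value $1$ on its members and $\lambda$ elsewhere. *RPNI* builds the tree of the inputs of value $1$, proceeds in the same order, and uses rule (2). It rejects strings that have no path. For *OSTIA*, an undefined translation counts as an error.

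The first phase of the greedy procedure, with every scan starting from the beginning, is as follows.

```
Algorithm GREEDY   // LEARN is OSTIA or RPNI //
T := {(λ, λ)}
while LEARN(T) mistranslates some string do
    x := the least mistranslated string
    T := T ∪ {(x, t(x))}
end while
```

Both learners are consistent with their samples, so no string is selected twice.

## III. A FAMILY OF HARD TRANSDUCTIONS

Let $X=\{a,l,r,z\}$, in this order, and let $m\ge3$. We define a layered automaton in which subscripts denote depth. Its states are:

- the initial state $q_0$, and four states $W,F,F',\Omega$;
- $U_j,V_j$ for $1\le j\le m-1$;
- the *core* states $C_j,B_j,A_j$ for $2\le j\le m$, and $P_j,Q_j$ for $2\le j\le m-1$;
- the *tail* states $N_j$ for $2\le j\le m+1$, and $M_j$ for $3\le j\le m+1$.

Table I gives the transitions from depths $0,\dots,m$. Each leads to the next depth. If the indicated state does not exist at that depth, $N$ is used instead.

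| | $q_0$ | $W$ | $U$ | $V$ | $C$ | $B$ | $A$ | $P$ | $Q$ | $N$ | $M$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $a$ | $W$ | $N$ | $U$ | $V$ | $N$ | $N$ | $M$ | $N$ | $N$ | $N$ | $M$ |
| $l$ | $U$ | $N$ | $C$ | $P$ | $C$ | $C$ | $A$ | $B$ | $C$ | $N$ | $N$ |
| $r$ | $V$ | $N$ | $B$ | $Q$ | $C$ | $C$ | $A$ | $C$ | $B$ | $N$ | $N$ |
| $z$ | $W$ | $N$ | $A$ | $N$ | $N$ | $M$ | $N$ | $N$ | $N$ | $N$ | $N$ |

Table I. Transitions of the target.

Further, $N_{m+1}$ goes to $F$ on $a$, and $F$ goes to $F'$ on every letter. All remaining transitions lead to the sink $\Omega$. Put $t_m(x)=1$ if $x$ leads to a tail state or to $F'$, and $t_m(x)=\lambda$ otherwise. The automaton has $9m-5$ states. All strings of length $m+1$ have value $1$, and all strings of length $m+2$ have value $\lambda$.

Strings of length at most $m+2$ are called *short*, and those of length $m+3$ *long*. The *type* of a string of length at most $m+1$ consists of its length and the sort of state it reaches: $q_0$, $W$, $U$, $V$, core or tail. Short strings reveal exactly the types.

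**Lemma 1.** Let $|u|\le|v|\le m+1$. Then $u$ and $v$ have the same type iff $t_m(uw)=t_m(vw)$ whenever $vw$ is short.

*Proof.* By Table I, the type of a string and the next letter determine the next type. This gives one direction. For the other, suppose the types differ.

- If exactly one of $u,v$ reaches a tail state, take $w=\lambda$.
- Otherwise, if $|u|<|v|$, take $w=z^{m+2-|v|}$. Then $t_m(vw)=\lambda$. Either $u$ already reaches a tail state or $|w|\ge2$, and in both cases $t_m(uw)=1$.
- In the remaining case the lengths are equal and neither state is a tail state. Compare the letters that lead to a tail state. They form $\emptyset$ or $\{a\}$ for $U$, and $\{a,z\}$ for core states of depth below $m$. They form $\{z\}$ for $V_j$ with $j<m-1$, and $X$ for $W$ and $V_{m-1}$, which have different depths. At depth $m$ all non-tail states are core states. □

The states within a type can be told apart only by long strings. We now describe how the learner uses these.

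**Definition 1.** A *test* is a string $xe$, where $x$ reaches a core state and $e\in\{a,z\}$. Its *mark* is $1$ if it reaches an $M$ state, and $0$ otherwise. Its *padding* is the long string obtained by appending letters $a$.

The core states are entered through the strings

$$\langle C_j\rangle=la^{j-2}l,\quad \langle B_j\rangle=la^{j-2}r,\quad \langle A_j\rangle=la^{j-2}z,\quad \langle P_j\rangle=ra^{j-2}l,\quad \langle Q_j\rangle=ra^{j-2}r .$$

Given a set $S$ of tests, the *table* of a string $x$ has an entry $w{:}i$ for every test $xw\in S$ of mark $i$. The table of a set of strings is the union of their tables. Two tables *conflict* if one contains $w{:}0$ and the other $w{:}1$.

**Definition 2.** A *classification* for $S$ partitions the core strings of each length $j=2,\dots,m$ (*level* $j$) in turn. The *candidates* of level $j$ are the strings $\langle\cdot_j\rangle$ and the *edges* $\Gamma l,\Gamma r$, where $\Gamma$ is a class of level $j-1$.

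The candidates are taken in any order that begins with $\langle C_j\rangle,\langle B_j\rangle,\langle A_j\rangle$ and has $\langle P_j\rangle$ before $\langle Q_j\rangle$. Each joins the earliest class whose current table does not conflict with its own. If there is none, it founds a new class.

A test $xe$ is *predicted* to have mark $1$ iff the table of the class of $x$ contains $e{:}1$.

**Lemma 2.** Let $T$ be a sample of $t_m$ with inputs of length at most $m+3$. Let $H$ be the result of *OSTIA* or *RPNI* on $T$, and suppose that $H$ is correct on all short strings.

a) If $T$ has no long input, the least error of $H$ is $a^{m+3}$.

b) Suppose the long inputs are $a^{m+3}$ and the paddings of the tests in $S$. Then there is a classification for $S$ with the following property. If some test is mispredicted, the least error of $H$ is the padding of the alphabetically first such test.

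*Proof.* Since $H$ outputs $\lambda$ on all strings of length $m+2$, every edge used by a short string has output $\lambda$. Thus rule (2) governs the treatment of all states with short names.

*Names of length at most $m+1$.* By Lemma 1, strings of these lengths that reach the same state of $H$ have the same type. So only merges within a type succeed. Such a merge superposes two trees of the same depth, and it fails exactly when some suffix has different values in them. By Lemma 1 again, only long inputs can cause this.

*Names of length $m+2$.* In case a), such a state is a leaf of value $\lambda$ and merges with the root. Hence $H$ gives $\lambda$ on all long strings. As $t_m(a^{m+3})=1$, this proves a).

In case b), the states $\lambda,a,aa$ are settled, and $\lambda,a$ are the first two settled states. Their outputs in $H$ are $\lambda,\lambda,1$. A state $v$ of depth $m+2$ has at most the child $va$. If no input of value $1$ ends at $va$, then $v$ merges with the root. Otherwise that merge must have failed, since it would give $H(a)=1$, and the merge with the state $a$ succeeds. No edges are added, and no untreated state remains.

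*Core states.* Every string of length at most $m+1$ has a path in $H$, and we have just seen that no edge of this path is added by a deeper merge. Each $U$ or $V$ type contains a single string, and $\langle C_j\rangle,\langle B_j\rangle,\langle A_j\rangle$ are the three least core strings of length $j$. Therefore the core states of $H$ form a classification for $S$.

*Tail states.* At depth $j$, a long input can continue from a tail state only with $a^{m+3-j}$. The first tail state is named $a^j$ and has value $1$ on this suffix. Every tail state merges with it, except those having value $\lambda$ on the suffix, which together form a second state. This second state is entered by the letter $a$ from the second state of the previous depth, and by the tests predicted to have mark $1$. It is entered in no other way.

It follows that $H$ gives value $1$ to a long string iff its first $m+1$ letters lead to the first tail state and its next letter is $a$. The target obeys the same rule, with true marks in place of predictions. The long errors are thus the paddings of mispredicted tests, with the last letter changed arbitrarily. No test is a prefix of another, and b) follows. □

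There are finitely many short strings, so after each long selection *GREEDY* eventually becomes correct on all of them. By Lemma 2, it first selects $a^{m+3}$ among the long strings. From then on, starting with $S=\emptyset$, it repeatedly adds the first mispredicted test to $S$, as long as there is one. It suffices to follow this simpler process.

## IV. THE BEHAVIOR OF THE GREEDY PROCEDURE

The states $P$ and $Q$ will be learnt from very few tests. They can therefore be merged wrongly with any newly created state. Each such merge creates a new state at the next level, where the same happens twice again.

A table is *correct for* a core state if its entries agree with the marks obtained from that state.

**Definition 3.** An edge is

- a *C-edge* if its table is correct for $C$ (for instance, if it is empty);
- a *B-edge* if its table is correct for $B$ and contains $z{:}1$;
- an *A-edge* if its table is correct for $A$ and contains $a{:}1$.

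Such edges are called *regular*.

**Definition 4.** Level $j$ is *prepared* if $S$ contains $\langle C_j\rangle a$, $\langle C_j\rangle z$, $\langle B_j\rangle a$, $\langle B_j\rangle z$, $\langle A_j\rangle a$ and, for $j<m$, also $\langle A_j\rangle la$ and $\langle A_j\rangle ra$. A prepared level is *idle* if no test of $S$ begins with $\langle P_j\rangle$ or $\langle Q_j\rangle$. It is *armed* if $j=m$, or if both of the following hold:

- $S$ contains $\langle Z_j\rangle lz$ and $\langle Z_j\rangle rz$ for $Z=C,B,A$;
- the tables of $\langle P_j\rangle$ and $\langle Q_j\rangle$ are exactly $\{lz{:}1,\,rz{:}0\}$ and $\{rz{:}1\}$.

In a prepared level, $\langle C_j\rangle,\langle B_j\rangle,\langle A_j\rangle$ conflict pairwise. They found the first three classes, which we call the *main* classes.

**Lemma 3.**

a) Let level $j$ be idle or armed, with all its edges regular. Then every $Z$-edge joins the class of $\langle Z_j\rangle$. For $j<m$, the strings $\langle P_j\rangle,\langle Q_j\rangle$ join the first class if the level is idle, and each is alone if it is armed. Every class predicts the two marks of its founder correctly. For $j<m$, its outgoing edges are regular and of the kinds given in Table I.

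b) Let level $j$ be armed, with $\langle A_j\rangle z\in S$. Let all its edges be regular except one, $E$, whose table consists of $z{:}1$ and of entries correct for $A_j$, including $a{:}1$. Then:

- if $j<m$ and $E$ has neither $lz{:}0$ nor $rz{:}0$, it forms a class with $\langle P_j\rangle$;
- if $E$ has $lz{:}0$ but not $rz{:}0$, it forms a class with $\langle Q_j\rangle$;
- if $E$ has both, or $j=m$, it is alone.

All other classes behave as in a).

*Proof.* A $B$-edge conflicts with the first class on $z$, and an $A$-edge conflicts with the first two on $a$. Tables correct for the same state never conflict. So regular edges go where stated, and the main tables remain correct. In an armed level, $\langle P_j\rangle$ and $\langle Q_j\rangle$ conflict with the main classes and with each other. The claims about predictions and outgoing edges follow from Definition 4.

In b), $E$ conflicts with the first two classes on $a$ and with the third on $z$. Its conflicts with $\langle P_j\rangle$ and $\langle Q_j\rangle$ are decided by $lz{:}0$ and $rz{:}0$, respectively. Since $\langle P_j\rangle$ precedes $\langle Q_j\rangle$, the outcome is as stated wherever $E$ comes in the order. □

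Consequently, if Lemma 3 applies from some level down, a test that enters a main class at that level is predicted as the founder's state would mark it.

**Lemma 4.** Let $2\le j<m$, and let $x$ be $\langle A_j\rangle l$ or $\langle A_j\rangle r$. Let $y\ne xa$ be a test with prefix $x$. Assume that:

1. every level $i>j$ is armed, and $\langle A_i\rangle z\in S$;
2. the tests of $S$ with prefix $x$ are exactly those that precede $y$ alphabetically;
3. the edge containing $x$ has the table of $x$ together with $z{:}1$, and all other edges of level $j+1$ are regular.

Then $y$ is mispredicted, and Lemma 3 applies at every level $i>j$.

*Proof.* Let $x_i$ be the prefix of $y$ of length $i$, and write $y=x_he$. Every $x_i$ with $j<i\le h$ reaches $A_i$. We show by induction that, at these levels, the edge $E_i$ containing $x_i$ has the table of $x_i$ together with $z{:}1$, while all other edges are regular.

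For $i=j+1$ this is assumption 3. Suppose it holds for some $i<h$. Then $x_ia\in S$, so Lemma 3b) applies.

*Case $x_{i+1}=x_il$.* The test $x_ilz$ is not in $S$, nor is any test with prefix $x_ir$. So $E_i$ forms a class with $\langle P_i\rangle$. The $l$-edge of this class has the table of $x_{i+1}$ together with $z{:}1$. Its $r$-edge has table $\{z{:}0\}$ and is a $C$-edge.

*Case $x_{i+1}=x_ir$.* All tests with prefix $x_il$ are in $S$, and $x_irz$ is not. So $E_i$ forms a class with $\langle Q_i\rangle$. Its $l$-edge is an $A$-edge, and its $r$-edge has the table of $x_{i+1}$ together with $z{:}1$.

This completes the induction. If $e=a$, the table of $E_h$ is $\{z{:}1\}$. It joins $\langle B_h\rangle$, and $y$ is predicted $0$ although its mark is $1$. If $e=z$, all other tests with prefix $x_h$ are in $S$. Then $E_h$ is alone, any edges leaving it are $A$-edges, and $y$ is predicted $1$ although its mark is $0$. In both cases all deeper edges are regular. □

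**Theorem 1.** For every $m\ge3$, *GREEDY* with either *OSTIA* or *RPNI* selects at least $2^m$ pairs for the total function $t_m$, which has a transducer with at most $9m$ states. This remains true if only strings of length at most $m+3$ are scanned.

*Proof.* In alphabetical order, the tests fall into blocks with prefixes

$$\langle C_m\rangle,\langle B_m\rangle,\langle A_m\rangle,\ \dots,\ \langle C_2\rangle,\langle B_2\rangle,\langle A_2\rangle,\quad \langle P_{m-1}\rangle,\langle Q_{m-1}\rangle,\ \dots,\ \langle P_2\rangle,\langle Q_2\rangle .$$

The process has two stages. We omit the subscript $j$ in the tables.

*First stage.* For $j=m,\dots,2$, the following tests are selected. Rows 6 and 7 occur only for $j<m$.

| | Situation at level $j$ | Selected |
|---|---|---|
| 1 | one class, with empty table | $\langle B\rangle z$ |
| 2 | one class, with table $\{z{:}1\}$ | $\langle C\rangle z$ |
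| 3 | $\langle B\rangle$ is alone and $\langle A\rangle$ is with $\langle C\rangle$ | $\langle A\rangle a$ |
| 4 | $\langle A\rangle$ brings $a{:}1$ to the class of $\langle C\rangle$ | $\langle C\rangle a$ |
| 5 | $\langle A\rangle$ brings $a{:}1$ to the class of $\langle B\rangle$ | $\langle B\rangle a$ |
| 6 | $\langle A\rangle$ is alone and both its outgoing edges are $C$-edges | $\langle A\rangle la$ |
| 7 | its $l$-edge is an $A$-edge and its $r$-edge a $C$-edge | $\langle A\rangle ra$ |

Indeed, the edges of level $j$ have empty tables, and those of level $j+1$ have table $\emptyset$ or $\{a{:}1\}$. The deeper levels are idle, so Lemma 3a) shows that the earlier blocks have no error. The first error in each row is then read from Table I. At the end of this stage every level is idle.

*Second stage.* We treat $j=m-1,\dots,2$ in turn. At the start of step $j$:

- the levels $i>j$ are armed;
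- the blocks of levels $i\le j$ contain only the selected tests of the first stage;
- $\langle A_i\rangle z\in S$ exactly for $i>j+1$.

Throughout the step, Lemma 3a) applies to the levels $i<j$. The edges of level $j$ have table $\emptyset$ or $\{a{:}1\}$, and join $\langle C\rangle$ or $\langle A\rangle$ respectively. The following tests are selected.

| | Situation at level $j$ | Selected |
|---|---|---|
| 1 | $\langle P\rangle$ has an empty table and is with $\langle C\rangle$ | $\langle P\rangle lz$ |
| 2 | $\langle P\rangle$ brings $lz{:}1$ to $\langle C\rangle$ | $\langle C\rangle lz$ |
| 3 | $\langle P\rangle$ brings $lz{:}1$ to $\langle B\rangle$ | $\langle B\rangle lz$ |
| 4 | $\langle P\rangle$ brings $lz{:}1$ to $\langle A\rangle$ | $\langle A_{j+1}\rangle z$ |
| 5 | as in row 4 | all remaining tests with prefix $\langle A\rangle l$ |
| 6 | $\langle P\rangle$ is alone and $\langle Q\rangle$, with an empty table, is with $\langle C\rangle$ | $\langle Q\rangle rz$ |
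| 7 | $\langle Q\rangle$ brings $rz{:}1$ to $\langle C\rangle$ | $\langle C\rangle rz$ |
| 8 | $\langle Q\rangle$ brings $rz{:}1$ to $\langle B\rangle$ | $\langle B\rangle rz$ |
| 9 | $\langle Q\rangle$ brings $rz{:}1$ to $\langle A\rangle$ | all remaining tests with prefix $\langle A\rangle r$ |
| 10 | $\langle Q\rangle$ brings $rz{:}1$ to $\langle P\rangle$ | $\langle P\rangle rz$ |

Outside rows 4, 5 and 9, all edges of level $j+1$ are regular, and Lemma 3a) applies at all deeper levels. In rows 1, 6 and 10 the main classes of level $j$ have correct tables, so no block before $\langle P_j\rangle$ has an error. In rows 1 and 6, the first error is the first test of mark $1$ in the block of $\langle P\rangle$ or $\langle Q\rangle$. In rows 2, 3, 7, 8 and 10, the imported entry turns a $C$-edge into a $B$-edge. Since $B$ and $C$ differ only on $z$, the first error is the one shown.

In row 4, the $l$-edge of the class of $\langle A\rangle$ has table $\{a{:}1,z{:}1\}$. It joins the class of $\langle A_{j+1}\rangle$, which has no entry for $z$. Its only effect is to add $z{:}1$ there, so the first error is $\langle A_{j+1}\rangle z$.

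In rows 5 and 9, let $x$ be the prefix shown. Initially $xa$ is the only test of $S$ with this prefix. The classes of level $j$ stay unchanged until $xz$, the last test with prefix $x$, is selected. Hence Lemma 4 applies in turn to each remaining test $y$ with prefix $x$, and shows that $y$ is mispredicted. Every test preceding $y$ either lies in $S$ or passes only through main classes and regular edges of the right kinds. So $y$ is the first error and is selected.

After row 10, level $j$ is armed, and the next step can begin. When step $2$ ends, $S$ contains all $4(2^{m-2}-1)=2^m-4$ tests with prefix $\langle A_2\rangle l$ or $\langle A_2\rangle r$, and more than four others. □

*Example 1.* For $m=4$ and $x=\langle A_2\rangle l=lzl$, row 5 selects $xla$ and $xlz$ while $x$ is confused with $P_3$. It selects $xra$ and $xrz$ while $x$ is confused with $Q_3$. Only then does it reach $xz$, the test that would have undone the wrong merge of $P_2$ with $A_2$ at once.

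## V. UPPER BOUNDS

We first show that nothing essentially worse can happen to *OSTIA* on a total function.

**Lemma 5.** Let $\tau(t)$ have $n$ states.

a) Every state $s$ has strings $w,w'$ of length at most $n$ with $lcp(t_s(w),t_s(w'))=\lambda$.

b) Any two different states give different outputs on some string of length at most $2n$.

These strings can be found in polynomial time.

*Proof.* a) Take a shortest path with output $\lambda$ from $s$ to each state so reachable, and take all one-letter extensions of these paths. If the values of $t_s$ on these strings all began with one symbol, so would all values of $t_s$. This is impossible. So one of the values is $\lambda$, or two begin differently.

b) Apply Moore's partition refinement [12], observing at each state its output and the outputs of its edges. It yields a string $w$ with $|w|<n$ that has equal edge outputs from the two states and leads to states with different observations. If their state outputs differ, take $w$. Otherwise some letter $e$ has different outputs $y_1,y_2$ and leads to states $s_1,s_2$. Let $w'$ range over the strings given by a) for $s_1$ and $s_2$. The $lcp$ of the strings $y_it_{s_i}(w')$ is $y_i$, so some $wew'$ separates the two states. □

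**Theorem 2.** If $t$ is total and $\tau(t)$ has $n$ states, *GREEDY* with *OSTIA* ends with $\tau(t)$ after selecting fewer than $k^{3n+1}$ pairs. Over four letters, the worst case is therefore $2^{\Theta(n)}$.

*Proof.* It suffices to show that $H=OSTIA(T)$ equals $\tau(t)$ whenever it is correct on all strings of length at most $3n$. We prove by induction that the settled states and fixed edges embed in $\tau(t)$, with the same edge outputs.

Let $q$ be the next state treated. It is reached by a string $v$ with $|v|\le n$ whose edges, except the last, are fixed. Let $s$ be the state that $v$ reaches in $\tau(t)$.

The output of the last edge is an $lcp$ of true remainders, so it extends the corresponding output in $\tau(t)$. By Lemma 5a) and the correctness of $H$, it cannot be longer. By Lemma 5b), $q$ cannot be merged with a settled state whose image differs from $s$. If some settled state has image $s$, the merge with it succeeds by rule (1), since all remainders are then those of $\tau(t)$. The embedding is thus preserved.

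Finally, $H$ is correct on all strings of length at most $n$. It therefore contains every edge and state output of $\tau(t)$. □

We next consider keeping every scanned pair, as in the ordered presentations of [8]. Let $T_x=\{(y,t(y)):y\le x\}$. The following result does for *OSTIA* what [8] does for a specially designed learner.

**Theorem 3.** Fix $X$. Let $t:X^*\to\{\lambda,1\}$, with $t(\lambda)=\lambda$, be given by a complete $n$-state automaton. As $x$ increases, $OSTIA(T_x)$ changes $O(n^2)$ times. In particular, for $t_m$ the next string is mistranslated only $O(m^2)$ times.

*Proof.* For $v\le x$, put $I_v=\{w:vw\le x\}$ and $c(v)=lcp(t(vI_v))$. Define $\rho_v$ on $I_v$ by $t(vw)=c(v)\rho_v(w)$. Note that $u<v$ implies $I_v\subseteq I_u$.

We claim, by induction over the run, that merging $v$ with a settled $u$ succeeds iff $\rho_v$ is a restriction of $\rho_u$, and that the merge then only redirects the edge and deletes the tree of $v$.

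Necessity follows from consistency on the inputs $uw$ and $vw$. For sufficiency, redirect the edge and delete the tree. An input $y$ that used this edge has the form $y'w$, with $y'\ge v$ and $w\in I_v$. Since $uw<y$, induction on $y$ shows that the new transducer computes $\rho_u(w)=\rho_v(w)$ from $u$. So it is still consistent with $T_x$. Rule (1) therefore holds, and folding adds no new path or remainder. This proves the claim.

Let $L$ consist of the least string reaching each state of the automaton. Suppose that $t$ is not constant on $vI_v$, and that some $u<v$ reaches the same state as $v$. Then $c(u)=c(v)=\lambda$, and $\rho_v$ is a restriction of $\rho_u$. The string $u$ currently leads, with output $\lambda$, to a settled state $u'\le u$. By consistency $\rho_u$ is a restriction of $\rho_{u'}$, so $v$ is merged. Hence a settled $v$ with $t$ not constant on $vI_v$ lies in $L$.

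If $t$ is constant on $vI_v$ and $v$ is settled, then $\rho_v\equiv\lambda$ and all children of $v$ are merged. Thus all treated names lie in $L\cup LX\cup LX^2$, a set of size $O(n)$ that does not depend on $x$.

The result is determined by which of these strings are at most $x$, by their values $c(v)$, and by the restriction relations between them. Each $c(v)$ changes at most once. While $c(u)$ and $c(v)$ are constant, their relation can only change from true to false. There are therefore $O(n^2)$ changes, and every error forces one. □

## VI. SMALLEST TRAINING SETS

Let $opt(t)$ be the least number of pairs in a sample $T$ for which $OSTIA(T)$ realizes $t$. We now allow the selection method to know $\tau(t)$ completely.

Zuckerman [13] proved that, for every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a $\nu$-vertex graph within $\nu^{1-\delta}$. Hence, for $0<\delta<1/2$, no polynomial algorithm distinguishes $\chi\le\nu^\delta$ from $\chi>\nu^{1-\delta}$ unless P = NP. We combine this with a graph product, a device that goes back to [14].

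**Theorem 4.** Consider total functions $t$ over binary input and output alphabets, given by $\tau(t)$ with $n$ states.

a) A sample of $O(n)\cdot opt(t)$ pairs from which *OSTIA* learns $t$ can be computed in polynomial time.

b) Unless P = NP, for no $\varepsilon>0$ can a number between $opt(t)$ and $n^{1-\varepsilon}opt(t)$ be computed in polynomial time.

*Proof.* a) Lemma 5 yields a representative sample of $O(n^2)$ pairs. A correct result has at least $n$ states, and each needs an input that ends in it to define its output. So $opt(t)\ge n$.

b) We may assume $\varepsilon<1$. Fix $\delta=\varepsilon/4$ and an integer $s>16/\varepsilon$. Let $G$ be a graph with $\nu\ge2$ vertices. Number the tuples $v=(v_1,\dots,v_s)$ of vertices from $0$, and let $\bar v$ be the number of $v$ written with $b=\lceil s\log_2\nu\rceil$ bits.

A string $\pi\in\{0,1\}^{s\nu}$ encodes $s$ vertex sets $J_1,\dots,J_s$. Say that $\pi$ *admits* $v$ if each $J_i$ contains $v_i$ and no neighbor of $v_i$. Define $t(\bar v\pi)=\bar v$ if $\pi$ admits $v$, and let $t$ be $\lambda$ on all other strings.

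Admitting $v$ prescribes certain bits of $\pi$. So $t$ is realized by a tree that reads $\bar v$, a chain of $s\nu+1$ states for each $v$, and a sink. Thus $n=O(\nu^{s+1})$, and $\tau(t)$ is computable in polynomial time. Every string has an extension of value $\lambda$, so every reachable edge of a transducer realizing $t$ has output $\lambda$.

*Upper bound.* Fix a coloring with $\chi$ colors, and let $\Pi$ consist of the $\chi^s$ strings in which every $J_i$ is a color class. Each tuple is admitted by one of them. Let $D$ consist of $0^{b+s\nu+1}$ and all suffixes of the strings $0^b\pi$ with $\pi\in\Pi$.

From any state other than the sink, some $w\in D$ produces a nonempty output $\bar v$. The length of $w$ and this output determine the state, so $D$ separates all states. Its longest string has output $\lambda$ from every state. The sample with inputs $K(t)D$ is therefore representative, and

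$$opt(t)=O(\nu^{s+2}\chi^s).$$

*Lower bound.* Let $OSTIA(T)$ realize $t$. Rule (2) applies throughout the run. No other string has the same function $t_u$ as a code $\bar v$. So $\bar v$ names a settled state that no other string reaches.

For $\bar v<\bar v'$, the merge of these two states was therefore tried and failed. At that time both still carried their original trees. Hence $T$ has inputs $\bar v\pi$ and $\bar v'\pi$ with different values, and $\pi$ admits one of the two tuples. Charge the pair $\{v,v'\}$ to the input belonging to the other tuple.

Consider only tuples from an induced subgraph with $\nu'\ge2$ vertices and independence number $\alpha$. The vertices of $J_i$ with no neighbor in $J_i$ are independent, so a string $\pi$ admits at most $\alpha^s$ of these tuples. Each input is thus charged at most $\alpha^s$ times, and

$$|T|\ \ge\ \binom{\nu'^{\,s}}{2}\alpha^{-s}\ \ge\ \tfrac14\,(\nu'/\alpha)^{2s}.$$

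Let $\theta$ be the largest ratio $\nu'/\alpha$. Repeatedly removing a maximum independent set colors $G$ with at most $\theta\ln\nu+1$ colors. Therefore

$$opt(t)\ \ge\ \tfrac14\big((\chi-1)/\ln\nu\big)^{2s}.$$

*The gap.* If $\chi\le\nu^\delta$, then $n^{1-\varepsilon}opt(t)=O(\nu^{2s-\varepsilon s+\delta s+3})$. If $\chi>\nu^{1-\delta}$, then $opt(t)\ge\nu^{2s-2\delta s-1}$ for large $\nu$. The second exponent exceeds the first by $\varepsilon s/4-4>0$. The assumed approximation would distinguish the two cases. □

## VII. DISCUSSION AND CONCLUSION

The saving from 8800 to 210 pairs reported in [1] cannot be turned into a general efficiency guarantee for the greedy procedure. For $t_m$, a representative sample of $O(m^2)$ pairs exists, and ordered presentation causes only $O(m^2)$ errors. Yet keeping only the errors produces at least $2^m$ of them. The pruning phase cannot avoid this cost, since it starts after the last error. Nor, unless P = NP, can another polynomial method guarantee a training set within $n^{1-\varepsilon}$ of the smallest, even with the target transducer in hand.

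These are worst-case results about specific algorithms. Theorem 1 concerns *OSTIA* and *RPNI*, and by [6], [7] it cannot hold for all learners. We have not determined whether it holds over two or three input letters, or when each scan resumes after the last error.
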